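# ESTIMATING THE TRACE OF A SPECTRAL PROJECTION: A FASTER ESTIMATOR AND MATCHING LOWER BOUNDS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many matrix-vector products are needed to estimate the trace of a spectral projection. Let $H$ be a symmetric matrix of order $n$ with eigenvalues in $[-1,-\gamma]\cup[\gamma,1]$, of which $r$ are negative. The standard way to estimate $r$ applies a Monte-Carlo trace estimator to a polynomial in $H$. Its cost is the number of samples times the degree, which is $O(\epsilon^{-1}\gamma^{-1}\log n)$ for relative error $\epsilon$ with the best estimators. We give an estimator that uses $O((\gamma^{-1}+\epsilon^{-1}\gamma^{-1/2})\log n)$ products. We prove that this is optimal up to a constant among all adaptive algorithms, once $n$ exceeds a fixed power of $1/(\epsilon\gamma)$.

We also determine the cost of two related tasks, again when $n$ is polynomially large in the other parameters. Computing $r$ exactly takes $\Theta(r\gamma^{-1/2}\log n)$ products. Reaching additive error $\sqrt{n/M}$, which $M$ samples guarantee, takes $\Theta((M+\log n)/\gamma)$ products. The last lower bound extends to $\operatorname{trace}f(H)$ for every continuous $f$, where the cost per sample is governed by a Hölder seminorm of $f$. All results assume exact arithmetic and a constant success probability.

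## 1. Introduction

The rank of a projection equals its trace, so it can be found by sampling quadratic forms. Avron and Toledo [1] showed that $O(r\log(1/\delta))$ samples determine a rank $r$ exactly with failure probability $\delta$, and that $O(\epsilon^{-2}\log(1/\delta))$ samples give relative error $\epsilon$. Their motivation for the first bound was electronic structure, where one projects onto the eigenvectors of a Hamiltonian $H$ that lie below a given level.

In that application, and in most applications of $\operatorname{trace}f(H)$, each quadratic form is itself the result of a Krylov iteration. The real cost is the number of products with $H$. A bound on the number of samples does not tell us whether these iterations can be shortened, or shared between samples.

This paper makes four contributions.

1. We give an estimator for the number of eigenvalues below a gap. It improves on the best bound that we know of by a factor of order $\min\{\epsilon^{-1},\gamma^{-1/2}\}$.
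2. We prove that in high dimension no algorithm is better by more than a constant factor. Even the factor $\log n$ is necessary.
3. We determine the cost of the exact rank in high dimension. The method of [1] is optimal for an isolated eigenvalue inside the spectrum. It is not optimal for the eigenvalues below a gap.
4. We show that in high dimension samples cannot share their Krylov iterations: the accuracy of $M$ samples costs $M$ times a quantity that depends only on $f$. For the log-determinant of a matrix with spectrum in $[1,\kappa]$, this quantity is $\Theta(\sqrt\kappa)$.

The lower bounds rest on one observation. Any adaptive algorithm, run on a randomly rotated matrix, can be tracked by a product of elementary matrix polynomials that gains one factor per query, whatever the query is.

## 2. Filtered Estimators and Related Work

Throughout, $0<\gamma\le1/4$ and $E_\gamma=[-1,-\gamma]\cup[\gamma,1]$. The letters $c$ and $C$ denote positive absolute constants whose values may change. The standard method combines two facts.

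**Lemma 1** (Hutchinson [14]). *Let $B$ be symmetric. The average of $z^TBz$ over $M$ independent random sign vectors has mean $\operatorname{trace}B$ and variance at most $2\|B\|_F^2/M$.*

**Lemma 2.** *For every $d$, some polynomial of degree at most $d$ is within $Ce^{-c\gamma d}$ of $\mathbf 1_{x<0}$ on $E_\gamma$.*

Lemma 2 is classical. Jackson's theorem gives a polynomial of degree $O(1/\gamma)$ with values in $[3/4,1]$ on the left interval and in $[0,1/4]$ on the right one. Compose it with the polynomial that gives the probability of a majority of heads among $k$ biased coins.

One sample therefore costs $O(\gamma^{-1}\log n)$ products. Estimators of this kind are used for eigenvalue counts, numerical ranks and spectral gaps [3, 10, 20]. Hutch++ [15] reduces the number of samples to $O(1/\epsilon)$, for a total of $O(\epsilon^{-1}\gamma^{-1}\log n)$. Chen and Hallman [7] reuse Krylov information inside Hutch++.

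Our estimators use known ingredients. Subspace iteration is analyzed in [12]. Deflation is used to lower the degree of a polynomial in [4, 16], and multilevel trace estimation appears in [13]. The balance between deflation and sampling that gives $\epsilon^{-1}\gamma^{-1/2}$ appears to be new.

Several lower bounds treat the implicit matrix itself as the oracle, so they do not involve $\gamma$ [15, 21]. In particular, Swartworth and Woodruff [19] show that the rank of a projection requires $\Omega(r)$ products with the projection. Simchowitz, El Alaoui and Recht [18] use a determinant potential to show that *finding* an $r$-dimensional dominant eigenspace takes $\Omega(r\log n/\sqrt\gamma)$ products. That does not bound the cost of finding its dimension, although our potential in Section 7 is in the same spirit. We also use the self-similarity of Wishart matrices under queries, as in [5].

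The closest technique is that of Chewi et al. [8], developed further in [2, 9]. They simulate $q$ adaptive queries by a block Krylov method, and then combine moment matching with a Gaussian approximation of Wishart matrices. We borrow the last two steps. Their simulation uses about $q$ starting vectors and depth $q$, so it cannot prove a bound of the form "samples times degree". Counting degrees more carefully does not repair this. A recurrence that multiplies by $H$ and adds a fresh random vector at every step reaches degree $q/2$ in each of $q/2$ starting vectors. We replace degrees by Blaschke–Potapov products [17].

## 3. Three Estimators

An algorithm knows $n$ and $\gamma$, and sees $H$ only through products $v\mapsto Hv$. It may be randomized and adaptive, and it computes exactly with real numbers. It must succeed with probability at least $2/3$ on every admissible input. Taking a median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$.

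We call $H$ *gapped* if it is symmetric with spectrum in $E_\gamma$. We write $r$ for its number of negative eigenvalues.

For $k\ge1$ and $t\in[\gamma,1]$, let $\Pi(k,t)$ be the orthogonal projection onto the range of $T_d(I-2H)\Omega$. Here $\Omega$ is an $n\times k$ standard Gaussian matrix, $T_d$ is the Chebyshev polynomial, and $d=\lceil Ct^{-1/2}\log n\rceil$. Computing $\Pi$ and $\Pi H\Pi$ takes $O(kt^{-1/2}\log n)$ products.

**Definition 3.** The *subspace estimator* $S_k$ is the number of negative eigenvalues of $\Pi H\Pi$, where $\Pi=\Pi(k,\gamma)$.

The next estimator does not try to find the negative eigenspace. It moves the eigenvalues below $-t$ up to $-t$. This preserves $r$ and puts the gap near the end of the spectrum, where polynomials resolve it faster.

**Definition 4.** Let $\Pi=\Pi(k,t)$ and $\phi(x)=\max\{0,-t-x\}$, and set
$$H'=H+\phi(\Pi H\Pi).$$
The *clipped estimator* applies Lemma 1 to a polynomial in $H'$ that is within $n^{-3}$ of $\mathbf 1_{x<0}$ on $[-2t,-\gamma/2]\cup[\gamma/2,2]$.

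The third estimator works for any function.

**Definition 5.** Let $p_{-1}$ be a best constant approximation to $f$, and let $p_j$ be a best approximation of degree $2^j$. The *multilevel estimator* adds $np_{-1}$ to independent estimates of $\operatorname{trace}(p_j-p_{j-1})(H)$ for $j=0,\dots,J$, each obtained from Lemma 1.

## 4. Comparing Upper and Lower Bounds

**Theorem 6.** *Let $0<\epsilon\le1/4$. For a gapped matrix, $r$ can be estimated to within $\epsilon r$ using*
$$O\!\left(\Big(\frac1\gamma+\frac1{\epsilon\sqrt\gamma}\Big)\log n\right)$$
*products. If $n\ge(\epsilon\gamma)^{-C}$, every algorithm needs this many, up to a constant factor.*

**Theorem 7.** *(a) For a gapped matrix, $r$ can be computed exactly using $O((r+1)\gamma^{-1/2}\log n)$ products. If $r\ge1$ and $n\ge(r/\gamma)^C$, then $\Omega(r\gamma^{-1/2}\log n)$ products are needed even to distinguish $r$ from $r+1$.*

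*(b) If instead $H$ has spectrum in $E_\gamma\cup\{0\}$ and $r$ is its nullity, both statements hold with $\gamma^{-1}$ in place of $\gamma^{-1/2}$.*

**Theorem 8.** *Let $M\ge1$ and $n\ge(M/\gamma)^C$. Estimating $r$ to within $\sqrt{n/M}$ for gapped matrices takes $\Theta((M+\log n)/\gamma)$ products.*

For a continuous function $f$ on $[-1,1]$, define
$$[f]=\sup_{0\le\varphi<\psi\le\pi}\frac{|f(\cos\varphi)-f(\cos\psi)|}{(\psi-\varphi)^{1/2}}.$$

**Theorem 9.** *Consider estimating $\operatorname{trace}f(H)$ to within $\sqrt{n/M}$ for symmetric $H$ with $\|H\|\le1$.*

*(a) If a polynomial of degree $d\ge2$ is within $1/(2\sqrt{nM})$ of $f$, then $O(M[f]^2\log^2d+d)$ products suffice.*

*(b) Let $0\le\varphi<\psi\le\pi$, and put*
$$g=\psi-\varphi,\qquad Q=M\,|f(\cos\varphi)-f(\cos\psi)|^2/g.$$
*If $n\ge(2+Q)^C/g$, then $\Omega(Q)$ products are needed.*

The supremum of $Q$ over $\varphi,\psi$ is $M[f]^2$. So the two parts agree up to a factor $\log^2d$ when $M[f]^2\ge d$ and the condition on $n$ holds at a pair that nearly attains $[f]$.

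**Corollary 10.** *Let $\kappa\ge4$, $M\ge1$ and $n\ge(M\kappa)^C$. For matrices with spectrum in $[1,\kappa]$, estimating $\log\det H$ to within $\sqrt{n/M}$ needs $\Omega(M\sqrt\kappa)$ products, and $O((M+\log n)\sqrt\kappa)$ suffice.*

| Task | Samples times degree | Optimal cost | Lower bound assumes |
|---|---|---|---|
| Count, relative error $\epsilon$ | $\epsilon^{-1}\gamma^{-1}\log n$ | $(\gamma^{-1}+\epsilon^{-1}\gamma^{-1/2})\log n$ | $n\ge(\epsilon\gamma)^{-C}$ |
| Count, exact | $r\gamma^{-1}\log n$ | $r\gamma^{-1/2}\log n$ | $n\ge(r/\gamma)^C$ |
| Interior nullity, exact | $r\gamma^{-1}\log n$ | $r\gamma^{-1}\log n$ | $n\ge(r/\gamma)^C$ |
| Count, error $\sqrt{n/M}$ | $M\gamma^{-1}\log n$ | $(M+\log n)\gamma^{-1}$ | $n\ge(M/\gamma)^C$ |

TABLE 1. Numbers of products, up to constant factors. The upper bounds are proved in Section 5 and the lower bounds in Sections 6–8.

The upper bound in Theorem 7 is ordinary subspace iteration. The new part of that theorem is the lower bound.

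## 5. Analysis of the Estimators

We may assume that $n$ is large and that $\gamma\ge n^{-2}$. Otherwise, reading all of $H$ with $n$ products meets the claimed bounds for counting.

**Lemma 11.** *The following hold with probability $1-O(n^{-2})$.*

*(a) If $r\le k\le n$, then $\|(I-\Pi(k,t))u\|\le n^{-15}$ for every unit vector $u$ in the span $U$ of the eigenvectors with eigenvalues at most $-t$.*

*(b) If $k\le n$, then $S_k=\min\{k,r\}$.*

*Proof.* The polynomial $p(x)=T_d(1-2x)$ has modulus at most $1$ on $[0,1]$ and is at least $n^{20}$ on $[-1,-t]$. Let $\Omega_-$ be the $r\times k$ component of $\Omega$ in the negative eigenspace. With the stated probability, $\|\Omega\|\le n^2$ and the smallest singular value of $\Omega_-$ is at least $n^{-3}$ [11].

For (a), solve $\Omega_-a=p(H)^{-1}u$, with the inverse taken on $U$, so that $\|a\|\le n^{-17}$. Then $\|p(H)\Omega a-u\|\le n^{-15}$.

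For (b), take $t=\gamma$. If $k\ge r$, part (a) gives an $r$-dimensional subspace of the range of $\Pi$ on which $H$ is negative definite. No larger such subspace exists. If $k<r$, every vector $p(H)\Omega a$ has a negative component of norm at least $n^{17}\|a\|$ and a positive component of norm at most $n^2\|a\|$. So $H$ is negative definite on the whole $k$-dimensional range. □

*Proof (of the upper bounds in Theorem 7).* Compute $S_k$ for $k=1,2,4,\dots$ and stop when $S_k<k$. If $k$ reaches $n$, read the whole matrix. For part (b), apply this procedure to $H^2-\gamma^2I/2$, which is gapped with parameter $\gamma^2/2$. □

**Theorem 12.** *Given an integer $\rho\ge r$ and $\Delta\ge1$, we can estimate $r$ to within $\Delta$, with probability $0.9$, using*
$$O\!\left(\Big(\frac1\gamma+\min\Big\{\frac{\rho}{\Delta^2\gamma},\frac{\rho}{\Delta\sqrt\gamma}\Big\}\Big)\log n\right)$$
*products.*

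*Proof.* A projection of rank $r$ has squared Frobenius norm $r$. So $M=\lceil C\rho/\Delta^2\rceil$ samples suffice, and replacing the projection by a matrix within $n^{-3}$ of it changes the estimate by at most $n^{-2}$. If $\Delta^2\ge\rho$ or $\Delta^2\gamma\ge1$, Lemma 2 gives the claimed cost. Otherwise we use the clipped estimator with $k=\min\{\rho,n\}$ and $t=\Delta^2\gamma$.

We first locate the spectrum of $H'$. Let $\tilde\Pi$ project onto $U\oplus(\operatorname{range}\Pi\cap U^\perp)$. The range of $\Pi$ is the orthogonal sum of $\Pi U$ and $\operatorname{range}\Pi\cap U^\perp$, so Lemma 11 gives $\|\Pi-\tilde\Pi\|\le n^{-15}$.

The matrix $\tilde\Pi H\tilde\Pi$ equals $H$ on $U$, and its remaining eigenvalues exceed $-t$. Hence $\phi(\tilde\Pi H\tilde\Pi)=\phi(H)$. A $1$-Lipschitz function is $1$-Lipschitz on symmetric matrices in the Frobenius norm, so
$$\|H'-(H+\phi(H))\|\le2n^{-14}\le\gamma/2.$$
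The eigenvalues of $H+\phi(H)$ are $\max\{\lambda_i,-t\}$. Therefore $H'$ has exactly $r$ negative eigenvalues, and its spectrum lies in $[-2t,-\gamma/2]\cup[\gamma/2,2]$.

Next we bound the degree. Chebyshev iteration on $[t,5]$ gives a polynomial $p$ of degree $O(t^{-1/2})$ with
$$1/2\le(x+3t)p(x)\le3/2\qquad\text{on }[-2t,2].$$
On the two intervals that contain the spectrum, $xp(x)/3$ has the sign of $x$ and modulus between $\gamma/(42t)$ and $1$. Composing it with the polynomial of Lemma 2 gives a filter of degree $O(\sqrt t\,\gamma^{-1}\log n)$.

A product with $H'$ costs one product with $H$. The total cost is therefore
$$O\!\left(\Big(\frac{\rho}{\sqrt t}+\frac{\rho}{\Delta^2}\cdot\frac{\sqrt t}{\gamma}\Big)\log n\right)=O\!\left(\frac{\rho\log n}{\Delta\sqrt\gamma}\right).\qquad\square$$

*Proof (of the upper bound in Theorem 6).* A constant number of filtered samples gives $\hat r$ with $|\hat r-r|\le r/4+n^{-2}$, with probability $0.98$. If $\hat r<1/2$, return $0$. Otherwise $r/2\le\hat r\le2r$, and we set $\rho=\lfloor2\hat r\rfloor$ and $\Delta=\epsilon\hat r/2$.

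If $\Delta<1$, then $\rho\le4/\epsilon$, and we return $S_{\min\{\rho,n\}}$. If $\Delta\ge1$, we apply Theorem 12, noting that $\rho/\Delta\le4/\epsilon$. □

*Proof (of the upper bounds in Theorems 8 and 9 and Corollary 10).* Let $\eta_j$ be the uniform error of $p_j$ on the set that contains the spectrum. Choose $J$ with $\eta_J\le1/(2\sqrt{nM})$, so that the bias is at most $\frac12\sqrt{n/M}$. Put
$$\Sigma=\sum_{j=0}^J2^{j/2}\eta_{j-1},$$
and use $\lceil CM\Sigma\,\eta_{j-1}2^{-j/2}\rceil$ samples at level $j$.

Since $\|(p_j-p_{j-1})(H)\|_F^2\le4n\eta_{j-1}^2$, the total variance is at most $8n/(CM)$. The cost is $O(M\Sigma^2+2^J)$. It remains to bound $\Sigma$ and $2^J$ in each case.

- For Theorem 8, Lemma 2 gives $\Sigma=O(\gamma^{-1/2})$ and $2^J=O(\gamma^{-1}\log n)$.
- For Theorem 9, Jackson's theorem applied to $f\circ\cos$ gives $\eta_j=O([f]2^{-j/2})$. Hence $\Sigma=O([f]\log d)$.
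- For the logarithm on $[1,\kappa]$, the $k$th Chebyshev coefficient has modulus $2\beta^k/k$, where $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Hence $\Sigma=O(\sum_k\beta^k/\sqrt k)=O(\kappa^{1/4})$ and $2^J=O(\sqrt\kappa\log n)$. □

## 6. Adaptive Algorithms and Matrix Polynomials

Each lower bound uses two diagonal matrices $\Lambda$ whose correct answers are incompatible. We run the algorithm on $O\Lambda O^T$, with $O$ a Haar orthogonal matrix, and show that the two output distributions are at total variation distance less than $1/3$.

Suppose that the algorithm makes $q\ge1$ products, where $q$ is at most a small constant times the claimed bound. By taking $C$ large in the hypotheses, we may assume that $n$ is large and that $q\le n^{1/50}$. We call a quantity *negligible* if these hypotheses make it smaller than any prescribed constant.

### 6.1. Polynomial algorithms

Let $\Lambda$ have distinct eigenvalues $x_k$ with multiplicities $m_k$. Let $G$ be an $n\times q$ standard Gaussian matrix, and let $G_k$ consist of its rows for the eigenvalue $x_k$. The matrices $\Gamma_k=G_k^TG_k$ are independent Wishart matrices. For a polynomial $F$ with symmetric $q\times q$ coefficients, define
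$$L(F)=\sum_k\langle\Gamma_k,F(x_k)\rangle,\qquad\langle A,B\rangle=\operatorname{trace}(A^TB).$$

**Definition 13.** A *polynomial algorithm* starts with the space $\mathcal W_0=\mathbb R^q$ of constant vectors in $\mathbb R[x]^q$. At step $t=1,\dots,q$ it chooses $v_t\in\mathcal W_{t-1}$ and sets $\mathcal W_t=\mathcal W_{t-1}+\operatorname{span}(xv_t)$. After step $t$, including $t=0$, it knows the restriction of $L$ to
$$\mathcal O_t=\operatorname{span}\{uv^T+vu^T:u,v\in\mathcal W_t\}.$$

All elements of $\mathcal O_q$ have degree at most $2q$.

**Lemma 14.** *Every algorithm that makes $q$ products with $O\Lambda O^T$ can be simulated exactly by a polynomial algorithm that does not depend on $\Lambda$.*

*Proof.* Let $g_j$ be the columns of $G$. For $u\in\mathbb R[x]^q$, put $\hat u=\sum_ju_j(\Lambda)g_j$. Then $2\hat u^T\hat v=L(uv^T+vu^T)$.

We sample $O$ lazily. Before step $t$, the matrix $O^T$ has been fixed on a subspace $S$ that contains all previous queries and answers. For each $s\in S$, the simulator knows a $u\in\mathcal W_{t-1}$, involving only the first $t-1$ coordinates, with $O^Ts=\hat u$. Given this information, $O$ is a uniformly random orthogonal extension.

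Write the next query as $s+\alpha w$, with $s\in S$ and $w$ a unit vector orthogonal to $S$. The vector $O^Tw$ is uniform on the unit sphere of $(O^TS)^\perp$. So we may take it to be the normalized projection of the unused column $g_t$ onto that space. The coefficients of this projection are determined by known inner products. Thus $O^T$ maps the query to $\hat v_t$ for a known $v_t\in\mathcal W_{t-1}$.

The answer is $O\widehat{xv_t}$. Its component in $S+\operatorname{span}(w)$ and the norm of its remaining component are determined by $L$ on $\mathcal O_t$. The direction of the remaining component is uniform, and the simulator draws it itself. □

We extend the simulator arbitrarily to functionals $L$ that do not come from Gram matrices.

### 6.2. Gaussian noise

Let $W$ be a symmetric Gaussian matrix of order $q$ with mean zero and $\operatorname{Var}\langle W,A\rangle=2\|A\|_F^2$ for symmetric $A$.

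**Lemma 15.** *A Wishart matrix of order $q$ with $m$ degrees of freedom is within $C\sqrt q\,m^{-1/6}$ of $mI+\sqrt m\,W$ in total variation. For $|h|\le m/2$, replacing the mean by $(m+h)I$ changes the latter law by at most $Cq|h|/\sqrt m$. Replacing $\sqrt m$ by $\sqrt{m+h}$ changes it by at most $Cq|h|/m$.*

*Proof.* Bubeck, Ding, Eldan and Rácz [6] prove that, for matrices of order $p$, the first distance tends to zero when $m/p^3\to\infty$. So it is at most $1/2$ whenever $m\ge C_0p^3$.

Take $p=Jq$ with $J=\lfloor(m/C_0)^{1/3}/q\rfloor$. If $J=0$ the claim is trivial. Otherwise the diagonal blocks are $J$ independent copies of the two laws in question. Hellinger affinity is multiplicative, so one copy has affinity at least $2^{-1/J}$, and hence total variation distance $O(J^{-1/2})$.

The other two claims follow from the formula for the relative entropy of Gaussians and Pinsker's inequality. □

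Let $\mu$ be a probability measure with infinite compact support. By Carathéodory's theorem, it has a positive quadrature rule that is exact up to degree $4q$, with at most $4q+1$ nodes $x_k$ in its support and weights $\omega_k$. We may add two more nodes of weight zero.

A *mask* for $\mu$ is a spectrum on these nodes with multiplicities
$$m_k\ge\frac{n\omega_k}2+\frac n{20q}.$$
Its total size can be any integer between $0.9n$ and $n$. By Lemma 15, at negligible cost we may replace its contribution to $L(F)$ by $\sum_km_k\operatorname{trace}F(x_k)+\xi(F)$. Here $\xi$ is a centered Gaussian linear functional with
$$\operatorname{Var}\xi(F)=2\sum_km_k\|F(x_k)\|_F^2\ge n\int\|F\|_F^2\,d\mu\qquad(\deg F\le2q).\tag{6.1}$$

Use this variance as a squared norm. Let $\mathcal N_t$ be the orthogonal complement of $\mathcal O_{t-1}$ in $\mathcal O_t$, with $\mathcal N_0=\mathcal O_0$. The space $\mathcal N_t$ is determined by the past. Given the past, the values of $\xi$ on an orthonormal basis of $\mathcal N_t$ are independent standard normal variables.

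Suppose that two experiments differ only in that the observation on $\mathcal N_t$ is shifted by a functional $s_t$, also determined by the past. By the chain rule, their relative entropy is
$$\frac12\,\mathrm E\sum_{t=0}^q\|s_t|_{\mathcal N_t}\|^2.\tag{6.2}$$
If $s_t=s$ for all $t$, the sum equals $\|s|_{\mathcal O_q}\|^2$.

### 6.3. One factor per query

Fix an interval, and parametrize it by an affine function $x(z)$ of $(z+z^{-1})/2$, so that the unit circle covers it. For a matrix function on the circle, let $\|F\|_2^2$ be the mean of $\|F\|_F^2$. For a polynomial in $x$, this is the integral against the arcsine measure of the interval.

For a real unit vector $e$, define
$$B_e(z)=I+(z-1)ee^T.$$
This matrix is unitary when $|z|=1$, and its inverse is $B_e(1/z)$. We call a matrix Laurent polynomial $F$ *subordinate* to $\Theta$ if $\Theta^{-1}F\Theta^{-T}=O(1/z)$ as $z\to\infty$.

**Lemma 16.** *There are unit vectors $e_t$, with $e_t$ determined by $v_1,\dots,v_t$, such that every $F\in\mathcal O_t$ is subordinate to*
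$$\Theta_t=zB_{e_1}\cdots B_{e_t}.$$
*Now write $F(x)=F_{\rm e}(y)+xF_{\rm o}(y)$ with $y=x^2$, and parametrize an interval of the variable $y$. Then there is such a sequence for which $F_{\rm e}$ and $F_{\rm o}$ are subordinate to $\Theta_t$.*

*Proof.* We show by induction that $\Theta_t^{-1}u=O(1/z)$ for all $u\in\mathcal W_t$. This is clear for $t=0$. Since $x=O(z)$, the induction hypothesis gives
$$\Theta_{t-1}^{-1}xv_t=a+O(1/z)$$
for a real vector $a$. Take $e_t$ parallel to $a$, or arbitrary if $a=0$. The matrix $B_{e_t}^{-1}$ is bounded at infinity and maps $a$ to $a/z$, which completes the induction. It follows that $\Theta_t^{-1}F\Theta_t^{-T}=O(z^{-2})$ for $F\in\mathcal O_t$.

For the second claim, note that $xv=yv_{\rm o}+xv_{\rm e}$. So the even and odd parts of the elements of $\mathcal W_t$ span a space that grows, at step $t$, only by $y$ times one of its elements. The same induction applies to this space. The even part of $uv^T$ is $u_{\rm e}v_{\rm e}^T+yu_{\rm o}v_{\rm o}^T$, and the odd part is $u_{\rm e}v_{\rm o}^T+u_{\rm o}v_{\rm e}^T$. Both are subordinate. □

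Since $zI$ is a product of $q$ factors $B_e$, the matrix $\Theta_t$ is a product of at most $2q$ such factors.

For a real matrix polynomial $F$ in $x$, let $F_+$ be the part of $F(x(z))$ with nonnegative powers of $z$. Then
$$F(x(z))=F_+(z)+F_+(1/z)-F_+(0),\qquad\|F_+\|_2\le\|F\|_2.\tag{6.3}$$
Because $\Theta_t^{-1}=O(1/z)$, every Laurent polynomial that is bounded at infinity is subordinate. So $F_+$ is subordinate whenever $F$ is.

**Lemma 17.** *Let $K$ be a matrix polynomial in $z$ and $F$ a real matrix polynomial in $x$, both subordinate to $\Theta=\Theta_t$.*

*(a) If $|w|=1$, then*
$$|\operatorname{trace}K(w)|\le2\sqrt{2q}\,\|K\|_2,\qquad|\operatorname{trace}F(x(w))|\le7\sqrt q\,\|F\|_2.$$

*(b) If $w$ is real with $|w|>1$, and $A$ is a real matrix, then*
$$|\langle A,F(x(w))\rangle|\le\frac{2\|A\|_F+\|\Theta(w)^TA\,\Theta(w)\|_F}{|w|-1}\,\|F\|_2.$$

*Proof.* Let $\Phi(z)=\Theta(w)\Theta(z)^{-1}$. We claim that
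$$K(w)=\frac1{2\pi i}\oint_{|z|=1}\frac{K(z)-\Phi(z)K(z)\Phi(z)^T}{z-w}\,dz.\tag{6.4}$$
The numerator vanishes at $z=w$, so the only singularity of the integrand is at $0$. We may therefore integrate over a large circle. There the first term gives $K(w)$. The second term is $O(z^{-2})$ and gives zero.

(a) Here $\Phi$ is unitary on the circle. The trace of the numerator has modulus at most
$$\|K(z)\|_F\,\|I-\Phi^T\Phi\|_F\le2\|K(z)\|_F\,\|\Theta(z)-\Theta(w)\|_F.$$
Number all the factors of $\Theta$ by $s$, with unit vectors $b_s$. Let $\Theta_{<s}$ and $\Theta_{>s}$ be the products before and after the $s$th factor. Telescoping gives
$$\frac{\Theta(z)-\Theta(w)}{z-w}=\sum_s\big(\Theta_{<s}(z)b_s\big)\big(b_s^T\Theta_{>s}(w)\big).$$
The row vectors on the right are constant and have unit length.

The column functions are orthonormal on the circle. Indeed, for $s<s'$ their pointwise inner product is $b_s^TB_{b_s}(z)\cdots B_{b_{s'-1}}(z)b_{s'}$. This is $z$ times a polynomial, so it has mean zero.

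The difference quotient therefore has squared norm at most $2q$, and Cauchy–Schwarz in (6.4) proves the first bound. The second follows from (6.3) and $|\operatorname{trace}F_+(0)|\le\sqrt q\,\|F\|_2$.

(b) Pair (6.4) with $A$, taking $K=F_+$. On the circle, $\Theta(z)$ is unitary and $|z-w|\ge|w|-1$. Hence
$$|\langle A,F_+(w)\rangle|\le\frac{\|A\|_F+\|\Theta(w)^TA\,\Theta(w)\|_F}{|w|-1}\,\|F\|_2.$$
Summing a geometric series gives $\|F_+(1/w)-F_+(0)\|_F\le\|F\|_2/(|w|-1)$. Now use (6.3). □

## 7. Lower Bound for the Exact Rank

We plant an eigenvalue of multiplicity $r$ or $r+1$ outside a mask. We then show that $q$ products with $H$ are worth only $O(q\sqrt\gamma/\log n)$ products with the Wishart matrix of that eigenvalue.

*Proof (of the lower bounds in Theorem 7).* For part (a), take a mask for the arcsine measure on $[\gamma,1]$, and add the eigenvalue $\zeta=-\gamma$ with multiplicity $r'\in\{r,r+1\}$. To keep the order equal to $n$, one multiplicity of the mask differs by one between the two cases. By Lemma 15 this is negligible, so we use the same Gaussian mask in both.

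Apart from a known mean, the algorithm observes $\xi(F)+\langle\Gamma,F(\zeta)\rangle$, where $\Gamma$ is Wishart with $r'$ degrees of freedom. Write $\zeta=x(w)$ with $w<-1$. Then
$$|w|-1\ge\sqrt\gamma,\qquad\log|w|\le4\sqrt\gamma.$$

*Revealing directions.* Put $\tau=n^{1/10}$. We maintain a subspace $R\subseteq\mathbb R^q$, initially zero, on which $\Gamma$ has been revealed. Let $P$ project onto $R^\perp$, and let $\Psi=P\,\Theta_t(w)$.

After $v_t$ is chosen, and before the observation of step $t$, we repeat the following while $\|\Psi\|>\tau$. Add a top left singular vector of $\Psi$ to $R$, and reveal its product with $\Gamma$.

To count the revealed directions, consider the potential
$$\sum_i\max\{0,\log\sigma_i(\Psi)\}=\log\max_{j\ge0}\|\wedge^j\Psi\|.$$
It is zero for $\Psi=I$. Each of the at most $2q$ factors $B_e(w)$ has singular values $|w|,1,\dots,1$, so it raises the potential by at most $\log|w|$. Each revealed direction replaces a singular value above $\tau$ by zero, and so lowers the potential by more than $\log\tau$. The potential is never negative. Hence the number $k$ of revealed directions satisfies
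$$k\le\frac{20\,q\log|w|}{\log n}.\tag{7.1}$$

*Simulation.* The matrix $\Gamma-P\Gamma P$ is determined by the revealed products. Consider a simulator that uses it in place of $\Gamma$ when it generates the observation on $\mathcal N_t$. By Lemma 17(b), the omitted term satisfies
$$|\langle P\Gamma P,F(\zeta)\rangle|\le\frac{3\tau^2\|\Gamma\|_F}{|w|-1}\,\|F\|_2\qquad(F\in\mathcal O_t).$$
Condition on $\Gamma$, and apply (6.1), (6.2) and Pinsker's inequality. Since $\mathrm E\|\Gamma\|_F\le(r+1)q$, the simulated and true observations differ in total variation by at most
$$\frac{Cq^{3/2}(r+1)\tau^2}{(|w|-1)\sqrt n}.$$
This is negligible.

*Products with a Wishart matrix.* It remains to bound what $k$ adaptive products with $\Gamma=Y^TY$ reveal about $r'$. The queries are orthonormal.

For the first query $b$, rotate the rows of $Y$ so that $Yb$ is a positive multiple of the first coordinate vector. The answer is then determined by $\|Yb\|^2\sim\chi^2_{r'}$ and by the rest of the first row, which consists of independent standard normal variables. The remaining rows, restricted to $b^\perp$, form a fresh Gaussian matrix with $r'-1$ rows.

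Repeating this argument, $r'$ enters only through independent variables $\chi^2_{r'},\dots,\chi^2_{r'-k+1}$. The relative entropy between $\chi^2_j$ and $\chi^2_{j+1}$ is $O(1/j)$. So for $k\le r/2$, the two cases have relative entropy $O(k/r)$.

Distinguishing them therefore requires $k\ge cr$. By (7.1), $q\ge c\,r\gamma^{-1/2}\log n$.

For part (b), let $\mu$ be the symmetric measure on $E_\gamma$ under which $y=x^2$ has the arcsine law on $[\gamma^2,1]$, and plant $\zeta=0$. Then $F(0)=F_{\rm e}(0)$ and $\int\|F\|_F^2\,d\mu\ge\|F_{\rm e}\|_2^2$. The point $y=0$ corresponds to $|w|=(1+\gamma)/(1-\gamma)$. The proof above applies to $F_{\rm e}$ by Lemma 16, now with $|w|-1\ge\gamma$ and $\log|w|\le3\gamma$. □

## 8. Lower Bounds for Approximate Traces

We begin with the cost of the crudest estimate.

**Lemma 18.** *If $n\ge\gamma^{-C}$, there are two gapped spectra that cannot be distinguished with fewer than $c\gamma^{-1}\log n$ products, and whose negative counts satisfy*
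$$r_+\ge2r_-,\qquad r_+-r_-\ge n^{2/3}/5.$$

*Proof.* Put $R=n^{1/3}$, $E_-=[-1,-\gamma]$ and $E_+=[\gamma,1]$. Suppose that a polynomial $p$ of degree at most $D$ satisfies $|p-1|\le1/2$ on $E_-$ and $|p|\le1/(2R)$ on $E_+$. We first show that $D\ge c\gamma^{-1}\log n$.

On $[\gamma^2,1]$ we have $|p_{\rm e}|\le3/2$ and $|p_{\rm o}|\le3/(2\gamma)$. Bernstein's bound on the growth of a polynomial off an interval then gives $|p(x)|\le8e^{C\gamma D}$ on the complex disk $|x|\le4\gamma$. Apply the two-constants theorem in this disk, slit along $[\gamma,4\gamma]$. By scale invariance, the harmonic measure of the slit seen from $-\gamma$ is an absolute constant $\omega\in(0,1)$. Thus
$$\tfrac12\le|p(-\gamma)|\le(8e^{C\gamma D})^{1-\omega}(2R)^{-\omega},$$
which proves the claim.

Now let $D=4q$ be below this bound, so that no such $p$ exists. The Hahn–Banach and Carathéodory theorems give a signed measure $\nu$ on $E_\gamma$, with $O(q)$ atoms, that annihilates all polynomials of degree at most $4q$ and satisfies
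$$|\nu|(E_-)+|\nu|(E_+)/R=1,\qquad\nu(E_-)\ge1/2.$$
Give its atoms the real multiplicities
$$m_k^\pm=\tfrac14n^{2/3}(|\nu_k|\pm\nu_k)+n^{1/3}.$$
Both totals are equal, and they are at most $n/2$. Put the remaining multiplicity at the point $1$.

Replace each $\Gamma_k$ by $m_k^\pm I+\sqrt{m_k^\pm}\,W_k$. The law of $L$ on polynomials of degree at most $2q$ then depends only on the moments of the spectrum up to order $4q$. These moments agree in the two cases, so the two laws are identical.

Round the multiplicities to integers with sum $n$, changing each by $O(q)$. By Lemma 15, the total error of rounding and of the Gaussian replacement is $O(q^{3/2}n^{-1/18}+q^3n^{-1/6})$, which is negligible.

Finally, $r_\pm=\frac14n^{2/3}(|\nu|(E_-)\pm\nu(E_-))+O(qn^{1/3})$. Since $1/2\le\nu(E_-)\le|\nu|(E_-)\le1$, both inequalities follow. □

*Proof (of the lower bound in Theorem 6).* For $\epsilon\le1/4$, a relative error $\epsilon$ distinguishes the two spectra of Lemma 18. It also distinguishes $r=\lfloor1/(3\epsilon)\rfloor$ from $r+1$, so Theorem 7(a) applies. The larger of the two lower bounds is at least half of their sum. □

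The remaining bounds move $h$ eigenvalues from a node $x$ of a mask to another node $x'$. By Lemma 15, the change of variance is negligible when $q^2h/n$ is. The mean of $L(F)$ changes by $h\operatorname{trace}(F(x')-F(x))$. Suppose that, for every run of the algorithm,
$$|\operatorname{trace}(F(x')-F(x))|^2\le V\int\|F\|_F^2\,d\mu\qquad(F\in\mathcal O_q).\tag{8.1}$$
Then (6.1) and (6.2) bound the relative entropy by $h^2V/(2n)$. In both applications we concentrate $\mu$ near $x$ and $x'$ in order to make $V$ small.

*Proof (of the lower bound in Theorem 8).* Lemma 18 gives the term $\gamma^{-1}\log n$, because $n^{2/3}/5>2\sqrt n$.

For the other term, let $\mu$ be the symmetric measure on $E_\gamma$ under which $y=x^2$ has density $\gamma/y$ with respect to the arcsine law on $[\gamma^2,1]$. This is a probability measure, since the arcsine mean of $1/y$ is $1/\gamma$. By symmetry,
$$\int\|F\|_F^2\,d\mu\ge\int y\|F_{\rm o}\|_F^2\,d\mu=\gamma\|F_{\rm o}\|_2^2.$$
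Take $x=\gamma$ and $x'=-\gamma$. Lemmas 16 and 17(a) give
$$|\operatorname{trace}(F(\gamma)-F(-\gamma))|=2\gamma|\operatorname{trace}F_{\rm o}(\gamma^2)|\le14\gamma\sqrt q\,\|F_{\rm o}\|_2.$$
So (8.1) holds with $V=196\gamma q$.

Move $h=\lceil3\sqrt{n/M}\rceil$ eigenvalues. The correct answers become incompatible, $q^2h/n$ is negligible, and the relative entropy is $O(\gamma q/M)$. Hence $q=\Omega(M/\gamma)$. □

*Proof (of Theorem 9(b)).* Put $w=e^{i\varphi}$, $w'=e^{i\psi}$ and $a=(1-g/4)w$. Let $\mu$ be the image, under $z\mapsto(z+z^{-1})/2$, of the measure on the unit circle with Poisson density
$$P_a(z)=\frac{1-|a|^2}{|z-a|^2}.$$
For $F\in\mathcal O_q$, the polynomial
$$K(z)=\frac{F_+(z)-F_+(a)}{z-a}$$
is subordinate to $\Theta_q$.

On the circle, $F-(F_+-F_+(a))$ is a polynomial in $\bar z$. By the mean value property, it is orthogonal to $F_+-F_+(a)$ with respect to $P_a$. Therefore
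$$\frac g4\|K\|_2^2\le(1-|a|^2)\|K\|_2^2=\int\|F_+-F_+(a)\|_F^2\,P_a\le\int\|F\|_F^2\,d\mu.$$
By (6.3),
$$F(\cos\varphi)-F(\cos\psi)=2\operatorname{Re}\big[(w-a)K(w)-(w'-a)K(w')\big].$$
Since $|w-a|+|w'-a|\le3g/2$, Lemma 17(a) bounds the modulus of the trace of this matrix by $6g\sqrt{2q}\,\|K\|_2$. So (8.1) holds with $V=288gq$.

Move $h=\lceil3\sqrt{n/(Qg)}\rceil$ eigenvalues from $\cos\varphi$ to $\cos\psi$. This changes $\operatorname{trace}f(H)$ by at least $3\sqrt{n/M}$. The hypothesis on $n$ gives $h\le4\sqrt{n/(Qg)}$ and makes $q^2h/n$ negligible. The relative entropy is $O(q/Q)$, so $q=\Omega(Q)$. □

*Proof (of the lower bound in Corollary 10).* Map $[1,\kappa]$ affinely onto $[-1,1]$, and apply Theorem 9(b) to the images of $1$ and $2$. Their angles differ by $g=2\arcsin((\kappa-1)^{-1/2})$, and their logarithms differ by $\log2$. Hence $Q=\Theta(M\sqrt\kappa)$. □

## 9. Conclusions

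Whether a trace costs the number of samples times the degree depends on the task. For the accuracy of $M$ samples in high dimension it does, although the multilevel estimator removes the logarithm from the degree. For the exact multiplicity of an interior eigenvalue it does too, logarithm included. For the number of eigenvalues below a gap it does not: clipping the spectrum saves a polynomial factor, and in high dimension the resulting bound for relative error cannot be improved.

Three questions remain open here. First, our lower bounds require $n$ to be polynomially large in the other parameters, and we have not optimized the exponent. Second, Theorem 6 is tight in the worst case over $r$, but we have not shown that Theorem 12 is tight for every pair $(r,\Delta)$. Third, we have counted only products with $H$, in exact arithmetic. The clipped estimator also stores and orthogonalizes $O(r)$ vectors, and its behavior in floating point needs a separate analysis.
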